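\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\RD}{\mathcal R_D}
\newcommand{\RP}{\mathcal R_P}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Thresholds for Universally Consistent\\ Empirical Risk Minimization over ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares empirical risk minimization (ERM) over ReLU networks is understood at two extremes. For small networks all versions of ERM learn, while for large ones M\"ucke and Steinwart found consistent and inconsistent versions side by side. We determine exactly for which network sizes some version is universally consistent. For $n$ samples in dimension $d\ge2$ and networks with at most $L$ hidden layers and $W\to\infty$ parameters, there are three regimes. If $W=o(n/\ln n)$, every clipped ERM is universally consistent. If $\e n/\ln n\le W\le(\kappa_L-\e)n$, none is. If $W\ge(\kappa_L+\e)n$, one interpolating ERM is universally consistent and attains the minimax rate for every H\"older smoothness and every non-atomic input distribution, while another converges to the negative regression function off the atoms. The constants are $\kappa_1=3(d+2)$, $\kappa_2=4$, and $\kappa_L=1$ for $L\ge3$. We also classify the case $d=1$, networks of unrestricted depth, and all architectures with two growing hidden layers.
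\end{abstract}

\section{Introduction}

The classical theory of empirical risk minimization (ERM) rests on uniform convergence. If the capacity of the hypotheses class is small compared with the sample size $n$, and the class eventually approximates every function, then every empirical risk minimizer is universally consistent, see e.g.~\cite{AB99,GKKW02}. For ReLU networks of fixed depth this argument applies as long as the number $W$ of parameters is $o(n/\ln n)$, see \cite{BHLM19}.

Networks used in practice are often much larger. Their test error has been observed to peak near the size at which the data can first be fitted, and to decrease again afterwards \cite{BHMM19}. It is now well understood that fitting noisy data is compatible with optimal rates, for instance for local methods with singular kernels \cite{BRT19,CST24} and, up to logarithms, for spiky kernels and the associated wide networks \cite{HHLS23}. For ERM over ReLU networks, M\"ucke and Steinwart \cite{MS} showed that two hidden layers of widths $4dn$ and $2n$ contain both good and bad interpolating predictors. Under a condition on the mass of small cubes,\footnote{We refer to the arXiv version of \cite{MS}. Its theorems on networks assume $P_X(x+[-\rho,\rho]^d)\le\varphi(\rho)$ and $\rho_n^{-d}\varphi(\rho_n)\to0$. Covering $[-1,1]^d$ by cubes gives $\rho^{-d}\varphi(\rho)\ge(1+\rho)^{-d}$, so this hypothesis needs to be amended. No condition of this kind occurs below.} the good ones are consistent and learn $\alpha$-H\"older functions, $\alpha\le1$, at the optimal rate up to a logarithm. The bad ones converge to the negative regression function. Lin, Wang, and Zhou \cite{LWZ} obtained good global minima for all $\alpha>0$, again up to a logarithm. They use depth of order $\ln n$, order $n\ln n$ parameters, and a condition on the input density.

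Much less is known about the sizes in between. Lower bounds near the interpolation threshold are available for linear regression with general features \cite{Hol21}, and Kur and Rakhlin \cite{KR21} bound the error of ERM from below for convex, uniformly bounded classes. Network classes are neither linear nor convex. Moreover, since their minimizers may behave very differently from each other, a negative result has to exclude all of them at once. In this paper we settle the question for universal consistency.

First, we strengthen the theorems of \cite{MS}. We construct good and bad interpolating networks with $L=1,2,3$ hidden layers and only $(\kappa_L+o(1))n$ parameters, where
\begin{equation}\label{eq:kappa}
\kappa_1:=3(d+2),\qquad \kappa_2:=4,\qquad \kappa_L:=1\quad\text{for }3\le L\le\infty .
\end{equation}
Here all weights and biases of the fully connected network are counted, so that the architecture of \cite{MS} has about $8dn^2$ parameters. The good networks are consistent for every distribution. They also attain the minimax rate for every $\alpha>0$, without a logarithm and without knowing $\alpha$, apart from a term caused by atoms which no interpolating predictor can avoid.

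Second, and this is the main result, we prove that the constants \eqref{eq:kappa} are optimal in a strong sense. Between the end of the classical regime and $\kappa_Ln$ parameters \emph{no} version of ERM is universally consistent, whether it interpolates or not, and even if it minimizes the empirical risk only approximately. This yields necessary and sufficient conditions both for all ERMs and for some ERM to be universally consistent. For example, for two hidden layers of equal width and $d\ge2$, the widths that fail are those from order $\sqrt{n/\ln n}$ up to $2\sqrt n$.

Section \ref{sec:good} presents the interpolating networks and their learning properties, and Section \ref{sec:main} contains the classification. The proofs are in Appendices \ref{app:spikes} to \ref{app:main}. Appendix \ref{app:base} supplies the non-interpolating estimator on which the construction is built.

\section{Good and bad interpolating networks revisited}\label{sec:good}

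Fix $d\ge1$ and let $X:=[-1,1]^d$ and $Y:=[-1,1]$. A data set $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn i.i.d.\ from a distribution $P$ on $X\times Y$ with marginal $P_X$ and regression function $f^*(x):=\E(y\mid x)$. The risk and the empirical risk of $f:X\to\R$ are
\[
\RP(f):=\E(y-f(x))^2,\qquad \RD(f):=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .
\]
Writing $\|\cdot\|_2$ for the norm of $L_2(P_X)$, we have $\RP(f)-\RP(f^*)=\|f-f^*\|_2^2$. Let $D_X:=\{x_1,\dots,x_n\}$, and for $x\in D_X$ let $\bar y(x)$ be the mean of the labels observed at $x$. We say that $f$ \emph{interpolates} $D$ if $f=\bar y$ on $D_X$, or equivalently, if $f$ minimizes $\RD$ among all functions. Learning methods are always assumed to be measurable.

Let $\sigma(t):=\max\{t,0\}$. We write $\cA_{p_1,\dots,p_L}$ for the set of functions on $X$ computed by fully connected networks with activation $\sigma$, hidden layers of widths $p_1,\dots,p_L$, and an affine output. With $p_0:=d$ and $p_{L+1}:=1$, this architecture has $\sum_{l=1}^{L+1}p_l(p_{l-1}+1)$ parameters.

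\subsection{Ridge Spikes}

The idea of \cite{MS} is to start from an ordinary estimator and to correct it on small cubes around the samples. We keep this idea, but make the corrections on thin parallel slabs. This is much cheaper, since it only requires a function of one variable.

\begin{definition}[Spike Function]
Let $I$ be a compact interval, let $t_1,\dots,t_k\in I$ have mutual distances at least $\rho>0$, and let $r_1,\dots,r_k\in[-3,3]$. A \emph{spike function} for these data is a function $S:I\to[-3,3]$ such that $S(t_i)=r_i$ for all $i$, and $S(t)=0$ whenever $\min_i|t-t_i|\ge\rho/2$.
\end{definition}

\begin{proposition}\label{prop:spikes}
Let $v\in\R^d$ and $I:=\{\langle v,x\rangle:x\in X\}$, and let data as above with at most $k$ points be given. Let $h\in\cA_N$ with $\|h\|_\infty\le2$, and let $p,m$ be positive integers with $pm\ge k$. Then each of the classes
\begin{equation}\label{eq:three}
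\cA_{N+3k},\qquad \cA_{N+p,\,4m+1},\qquad \cA_{N+p,\,m+1,\,4m+1}
\end{equation}
contains the function $x\mapsto h(x)+S(\langle v,x\rangle)$ for some spike function $S$.
\end{proposition}

In the last two classes the first layer divides the points into groups, and each neuron of the second layer serves one point in every group. This device comes from work on memorization, see \cite{Hua03} and in particular \cite{YSJ19}, where two hidden layers with $p_1p_2\approx4n$ already fit $n$ points. What we need in addition is that the correction vanishes away from the data.

To choose the slabs without knowing $P_X$, put $v_l:=(1,l,\dots,l^{d-1})$. For $x\ne x'$ at most $d-1$ integers $l$ satisfy $\langle v_l,x-x'\rangle=0$. Hence there is a smallest $l\in\{1,\dots,dn^2\}$ such that $\langle v_l,\cdot\rangle$ is injective on $D_X$. We set
\[
v_D:=v_l,\qquad \rho_D:=\min\{|\langle v_D,x-x'\rangle|:x,x'\in D_X,\ x\neq x'\},
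\]
with $\rho_D:=1$ if $|D_X|=1$.

\subsection{Interpolating Networks and their Learning Properties}

For $\alpha=j+\beta$ with an integer $j\ge0$ and $\beta\in(0,1]$, let $\cH^\alpha_R$ be the set of all $f:X\to Y$ having an extension to $\R^d$ whose partial derivatives up to order $j$ are bounded by $R$, and whose derivatives of order $j$ are $\beta$-H\"older continuous with constant $R$. The next result provides the estimator to be corrected. It combines complexity regularization \cite{Bar91} with an approximation theorem of Yang and Zhou \cite{YZ}.

\begin{proposition}\label{prop:base}
For all $n,N\ge1$ there is a learning method $D\mapsto h_{D,N}\in\cA_N$ with $\|h_{D,N}\|_\infty\le2$ and the following properties. For every $P$ we have $\|h_{D,N}-f^*\|_2\to0$ in probability as $n,N\to\infty$. Moreover, if $f^*\in\cH_R^\alpha$ and $\tau\ge1$, then with probability at least $1-2e^{-\tau}$,
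\[
\|h_{D,N}-f^*\|_2^2\le C_{d,\alpha,R}\Bigl(n^{-\frac{2\alpha}{2\alpha+d}}+N^{-\min\{2\alpha/d,\,1\}}+\frac\tau n\Bigr).
\]
\end{proposition}

\begin{example}[Good and bad interpolating network]\label{ex:good}
Put $m:=\lceil\ln(n+1)\rceil$, $p:=\lceil n/m\rceil$, $N:=\lceil n/m^2\rceil$, and $k:=n$. For $L\in\{1,2,3\}$ let $\cA^{(L)}_n$ be the class in \eqref{eq:three} with $L$ hidden layers. A direct count shows that it has
\begin{equation}\label{eq:count}
\kappa_Ln+O(n/\ln n)
\end{equation}
parameters. Proposition \ref{prop:spikes} provides networks
\[
g_D^\pm:=\pm h_{D,N}+S^\pm(\langle v_D,\cdot\rangle)\in\cA_n^{(L)},
\]
where $S^\pm$ is a spike function for $\rho_D$, the points $\langle v_D,x\rangle$, and the values $\bar y(x)\mp h_{D,N}(x)$, $x\in D_X$. Both networks are bounded by $5$ and interpolate $D$. We call $g_D^+$ the \emph{good} and $g_D^-$ the \emph{bad} interpolating network.
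\end{example}

As in \cite{MS}, let $\Delta$ be the set of atoms of $P_X$, and let $f^\dagger$ equal $f^*$ on $\Delta$ and $-f^*$ elsewhere.

\begin{theorem}[(Non)-consistency]\label{thm:cons}
Let $L\in\{1,2,3\}$. For every distribution $P$ on $X\times Y$ we have, in probability as $n\to\infty$,
\[
\|g_D^+-f^*\|_2\to0\qquad\text{and}\qquad\|g_D^--f^\dagger\|_2\to0 .
\]
\end{theorem}

Kohler and Krzy\.zak \cite{KK21} showed that interpolation rules out distribution-free rates. Indeed, every interpolating $f$ satisfies
\[
\|f-f^*\|_2^2\ge\Lambda(D):=\sum_{x\in D_X}P_X(\{x\})\,\bigl(\bar y(x)-f^*(x)\bigr)^2 .
\]
By the next theorem, this is the only price of interpolation.

\begin{theorem}[Learning Rates]\label{thm:rates}
Let $L\in\{1,2,3\}$ and $\alpha,R>0$. There is a constant $C=C_{d,\alpha,R}$ such that for all $P$ with $f^*\in\cH^\alpha_R$, all $n\ge1$, and all $\tau\ge1$ we have, with probability at least $1-e^{-\tau}$,
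\begin{align*}
\|g_D^+-f^*\|_2^2&\le C\Bigl(n^{-\frac{2\alpha}{2\alpha+d}}+\frac\tau n\Bigr)+\Lambda(D),\\
\|g_D^--f^\dagger\|_2^2&\le C\Bigl(n^{-\frac{2\alpha}{2\alpha+d}}+\frac\tau n\Bigr)+\Lambda(D)+36P_X(\Delta\setminus D_X).
\end{align*}
\end{theorem}

If $P_X$ has no atoms, only the first term remains, and this is the minimax rate \cite{Sto82}. For ERM over suitable non-interpolating ReLU classes, this rate was recently obtained without logarithms by Nagler \cite{Nag26}. Since $\cA_n^{(2)}\subset\cA_{4dn,2n}$ for large $n$, both theorems apply in particular to the architecture of \cite{MS}.

\section{Thresholds for universal consistency}\label{sec:main}

We now let the size of the networks vary. We either prescribe a budget of parameters and leave the widths free, or we prescribe an architecture with two hidden layers.

\begin{assumption}\label{ass}
The classes $\cF_n$, $n\ge1$, are of one of the following types.
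\begin{enumerate}
\item[(A)] For some $L\in\{1,2,\dots,\infty\}$ and integers $d+3\le W_n\to\infty$, the class $\cF_n$ is the union of all architectures with at most $L$ hidden layers and at most $W_n$ parameters.
\item[(B)] We have $\cF_n=\cA_{p_n,q_n}$ with $p_n,q_n\to\infty$. Here $L:=2$, and $W_n\sim p_nq_n$ is the number of parameters.
\end{enumerate}
\end{assumption}

Besides $W_n$ we need the following quantity, which bounds the pseudo-dimension of the architectures in $\cF_n$ up to a constant, see Lemma \ref{lem:pdim}:
\[
V_n:=\begin{cases}
W_n&\text{if $d=1$ and $L\le2$,}\\
p_n(q_n\ln q_n+\ln p_n)&\text{for type (B) with $d\ge2$,}\\
W_n^2&\text{if $L=\infty$,}\\
W_n\ln W_n&\text{in all other cases.}
\end{cases}
\]
The infimum of $\RD$ over $\cF_n$ need not be attained. To keep negative statements from being vacuous, we admit a vanishing optimization error. As usual in the classical theory, we also allow clipping, $\widehat f:=\max\{-1,\min\{1,f\}\}$, which increases neither $\RP$ nor $\RD$.

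\begin{definition}[Approximate ERM]
A learning method $D\mapsto f_D\in\cF_n$ is an \emph{approximate ERM} if there are $\delta_n\to0$ with $\RD(f_D)\le\inf_{f\in\cF_n}\RD(f)+\delta_n$ for all $D$ of length $n$. It is \emph{universally consistent} if $\|\widehat f_D-f^*\|_2\to0$ in probability for every $P$ on $X\times Y$.
\end{definition}

Approximate ERMs always exist: enumerate the networks with rational parameters and take the first one that is within $1/n$ of the infimum.

\begin{theorem}[Classification]\label{thm:main}
Let $(\cF_n)$ satisfy Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] All approximate ERMs are universally consistent if and only if $V_n/n\to0$.
\item[(ii)] Some approximate ERM is universally consistent if and only if
\begin{equation}\label{eq:cond}
\limsup_{n\to\infty}\ \min\Bigl\{\frac{V_n}n,\ \kappa_L-\frac{W_n}n\Bigr\}\le0 .
\end{equation}
\item[(iii)] If $\liminf W_n/n>\kappa_L$, then for all large $n$ there are methods $D\mapsto g_D^\pm\in\cF_n$ that interpolate every $D$ and satisfy the conclusions of Theorem \ref{thm:cons}. For type (A) they also satisfy those of Theorem \ref{thm:rates}.
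\end{enumerate}
\end{theorem}

The core of this theorem is the necessity of \eqref{eq:cond}. It holds in a stronger form, in which one distribution defeats all minimizers, even up to a constant optimization error.

\begin{theorem}[Failure of all ERMs]\label{thm:neg}
Let $(\cF_n)$ satisfy Assumption \ref{ass}, and suppose that for some $c>0$ and infinitely many $n$,
\[
V_n\ge cn\qquad\text{and}\qquad W_n\le(\kappa_L-c)n .
\]
Then there are a distribution $P$ with $f^*=0$ and non-atomic $P_X$, an $\eta>0$, and a subsequence of sample sizes along which, with probability tending to one, all $f\in\cF_n$ satisfy
\[
\RD(f)\le\inf_{g\in\cF_n}\RD(g)+\eta\quad\Longrightarrow\quad\|\widehat f-f^*\|_2^2\ge\eta .
\]
\end{theorem}

\medskip\noindent{\bf Discussion of results.}
First, the existence of a universally consistent ERM is not monotone in the size of the network. In this sense double descent is a property of the hypotheses classes, and no rule for selecting among the minimizers can remove the peak. For $d\ge2$ the excluded ranges are as follows.
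\begin{center}
\begin{tabular}{lll}
\hline
networks & from the order of & up to $1-\e$ times\\
\hline
one hidden layer of width $p$ & $p=n/\ln n$ & $p=3n$\\
two hidden layers of width $p$ & $p=\sqrt{n/\ln n}$ & $p=2\sqrt n$\\
$3\le L<\infty$, at most $W$ parameters & $W=n/\ln n$ & $W=n$\\
any depth, at most $W$ parameters & $W=\sqrt n$ & $W=n$\\
\hline
\end{tabular}
\end{center}

Second, the ability to interpolate does not imply the ability to do so harmlessly. One hidden layer of width $n$ interpolates every data set, by piecewise linear interpolation in direction $v_D$, yet width $2.99n$ admits no universally consistent ERM. The proofs show that throughout the excluded range the networks can fit a fixed share of the noise, but cannot afford to confine this fit to a set of small measure. A tension of this kind between global and local complexity was identified for convex classes in \cite{KR21}.

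Third, the thresholds concern universal consistency. For $d\ge2$ our lower bounds use input distributions that are concentrated on a segment or on a Cantor set, and we do not determine the thresholds for distributions with a density. For $L\ge3$, the constant $1$ is attained with unequal widths, and the constant for equal widths remains open. Finally, the results concern the existence of minimizers. Unlike the histograms of \cite{MS}, the estimator of Proposition \ref{prop:base} is not designed to be computed efficiently, and we make no claim about gradient descent.

\appendix

\section{Construction of ridge spikes}\label{app:spikes}

Piecewise affine functions are always continuous. We repeatedly use that a piecewise affine function on $\R$ which is constant near $-\infty$ and has its knots among $b_1,\dots,b_k$ is a linear combination of $1,\sigma(t-b_1),\dots,\sigma(t-b_k)$. We also use the functions
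\begin{align*}
\chi(t)&:=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\sigma(1-|t|),\\
\psi(t)&:=-\sigma(t+6)+2\sigma(t+3)-2\sigma(t-3)+\sigma(t-6).
\end{align*}
Note that $\psi(t)=t$ for $|t|\le3$, that $\psi(t)=0$ for $|t|\ge6$, and that $|\psi|\le3$.

\begin{proof}[Proof of Proposition \ref{prop:spikes}]
For the first class take $S(t):=\sum_ir_i\chi(2(t-t_i)/\rho)$.

For the other two, add points with value $0$ to the right of $I$, at distance at least $\rho$ from $I$ and from each other, until there are $pm$ points. Choose $b_0<\dots<b_p$ with $I\subset[b_0,b_p]$ such that each $(b_{a-1},b_a)$ contains exactly $m$ of the points. Denote them by $t_{a,1},\dots,t_{a,m}$, and their values by $r_{a,1},\dots,r_{a,m}$.

Fix $j\le m$. A piecewise affine function on $[b_0,b_p]$ with knots $b_a$ can be prescribed arbitrarily at $b_0,t_{1,j},\dots,t_{p,j}$, since its values at $b_{a-1}$ and $t_{a,j}$ determine the next piece. Let $e_j$ and $z_j$ be the functions of this kind with
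\[
e_j(b_0)=1,\quad e_j(t_{a,j})=0,\qquad z_j(b_0)=0,\quad z_j(t_{a,j})=r_{a,j}\qquad(a=1,\dots,p).
\]
By induction $e_j(b_a)\ne0$ for all $a$, so the points $t_{a,j}$ are the only zeros of $e_j$. Put $u_j:=z_j+\lambda e_j$. By compactness, we can choose $\lambda$ so large that $|u_j(t)|\ge6$ for all $t\in[b_0,b_p]$ with $\min_a|t-t_{a,j}|\ge\rho/2$. At each $t$ at most one of the numbers $\psi(u_j(t))$ is then non-zero, and $\psi(u_j(t_{a,j}))=r_{a,j}$. Hence $S:=\sum_{j=1}^m\psi\circ u_j$ is a spike function.

Let the first layer consist of the $N$ neurons of $h$ and the $p$ neurons $\sigma(\langle v,x\rangle-b_a)$, $0\le a<p$. Then $h$ and all $u_j(\langle v,\cdot\rangle)$ are affine functions of this layer. For the second class, use four neurons for each $\psi\circ u_j$ and one for $h=\sigma(h+2)-2$. For the third class, let the second layer compute $\sigma(h+2)$ and the $m$ numbers $\sigma(u_j+6)$. Since $\psi(u)=\psi(\sigma(u+6)-6)$ for all $u\in\R$, a third layer of width $4m+1$ completes the network.
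\end{proof}

All choices can be made measurably, for instance by taking midpoints for the inner $b_a$ and the smallest admissible positive integer for $\lambda$.

\section{Learning properties of the interpolating networks}\label{app:learn}

We first show that the set
\[
U_D:=\{x\in X\setminus D_X:|\langle v_D,x-x'\rangle|<\rho_D\text{ for some }x'\in D_X\}
\]
has small mass, whatever $P_X$ is.

\begin{lemma}\label{lem:mass}
For all $P$, $n\ge2$, and $u\in(0,1)$ we have $P^n(P_X(U_D)>u)\le2dn^2e^{-nu/6}$.
\end{lemma}

\begin{proof}
Split $D$ into its first $\lfloor n/2\rfloor$ samples and the rest, and let $D',D''$ be these two parts in either order. Both have at least $n/3$ samples. Fix $l\le dn^2$, condition on $D'$, and put
\[
T(x):=\min\{|\langle v_l,x-x'\rangle|:x'\in D'_X,\ x'\ne x\}\in[0,\infty],\qquad G(s):=P_X(T<s).
\]
Since $G$ is the left-continuous distribution function of $T$, we have $P_X(G(T)>u/2)\le1-u/2$. If $T_{\min}$ is the minimum of $T$ over $D''_X$, the event $G(T_{\min})>u/2$ therefore has probability at most $(1-u/2)^{n/3}\le e^{-nu/6}$.

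Suppose that this event occurs for no $l$ and for neither order, and consider the $l$ with $v_l=v_D$. Then $T_{\min}\ge\rho_D$ for both orders, and every $x\in U_D$ satisfies $T(x)<\rho_D$ for at least one order. Hence $P_X(U_D)\le u$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cons} and \ref{thm:rates}]
We have $g_D^\pm=\bar y$ on $D_X$ and $g_D^\pm=\pm h_{D,N}$ outside $D_X\cup U_D$. Moreover, $|g_D^\pm|\le5$ and $P_X(D_X\setminus\Delta)=0$. Consequently,
\begin{equation}\label{eq:dec}
\begin{aligned}
\|g_D^+-f^*\|_2^2&\le\|h_{D,N}-f^*\|_2^2+36P_X(U_D)+\Lambda(D),\\
\|g_D^--f^\dagger\|_2^2&\le\|h_{D,N}-f^*\|_2^2+36P_X(U_D)+\Lambda(D)+36P_X(\Delta\setminus D_X).
\end{aligned}
\end{equation}
Almost surely, each of the countably many atoms $x$ eventually belongs to $D_X$ and satisfies $\bar y(x)\to f^*(x)$. By dominated convergence, $\Lambda(D)$ and $P_X(\Delta\setminus D_X)$ tend to zero. Theorem \ref{thm:cons} now follows from Proposition \ref{prop:base} and Lemma \ref{lem:mass}. For later use, note that this argument works for all spike functions and every sequence $N\to\infty$.

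For Theorem \ref{thm:rates} we may assume $n\ge2$. By Lemma \ref{lem:mass}, $P_X(U_D)\le6(\tau+\ln(2dn^2))/n$ with probability at least $1-e^{-\tau}$. Since $N\ge n/m^2$ and $\min\{2\alpha/d,1\}>2\alpha/(2\alpha+d)$, both $\ln(2dn^2)/n$ and $N^{-\min\{2\alpha/d,1\}}$ are $O(n^{-2\alpha/(2\alpha+d)})$. We insert these bounds and Proposition \ref{prop:base} into \eqref{eq:dec}, and replace $\tau$ by $\tau+\ln3$.
\end{proof}

\section{Lower bounds in the intermediate regime}\label{app:neg}

In this section $(\cF_n)$ satisfies Assumption \ref{ass}, and ``with high probability'' means with probability tending to one along the sample sizes under consideration.

\subsection{Preparatory Lemmata}

\begin{lemma}\label{lem:cap}
There are integers $k_n\sim W_n/\kappa_L$ and $N_n\to\infty$ such that, for large $n$, the class $\cF_n$ contains one of the classes \eqref{eq:three} with $k=k_n$, $N=N_n$, and $pm\ge k_n$. In particular, for large $n$, if the inputs of $D$ are distinct and some $h\in\cA_2$ with $\|h\|_\infty\le1$ fits all but at most $k_n$ samples exactly, then $\inf_{\cF_n}\RD=0$.
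\end{lemma}

\begin{proof}
For type (A), take the largest $k$ for which $\cA_k^{(\min\{L,3\})}$ has at most $W_n$ parameters, and use \eqref{eq:count}. For type (B), take $N:=\lfloor\sqrt{p_n}\rfloor$, $p:=p_n-N$, $m:=\lfloor(q_n-1)/4\rfloor$, and $k:=pm$. For the last assertion, apply Proposition \ref{prop:spikes} with $v_D$ and $\rho_D$ to the residuals of the samples that $h$ does not fit. The other samples are not affected.
\end{proof}

The next lemma shows that, on suitably placed cubes, every cube in which a network bends costs a parameter. Lower bounds for interpolation at unfavorably placed points go back to \cite{Son97}, see also \cite{Sie}. Cubes are closed and axis-parallel and have non-empty interior.

\begin{lemma}\label{lem:generic}
Let $G_1,\dots,G_M\subset X$ be non-empty open subsets of $\R^d$, and let $n\ge1$. Then there are cubes $Q_j\subset G_j$ such that every $f\in\cF_n$ is affine on all but at most $W_n$ of them.
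\end{lemma}

\begin{proof}
We use standard properties of semialgebraic sets \cite[Chapter 2]{BCR98}: they are stable under first-order definitions, their dimension does not increase under projections or closure, and a family of sets of dimension at most $a$ depending on $b$ real parameters has total dimension at most $a+b$.

Let $k:=W_n+1$, where we may assume $k\le M$. Fix one of the finitely many architectures in $\cF_n$, and let $f_\theta:\R^d\to\R$ be the network with parameter $\theta$. Let $B_\theta$ be the set of points that have no neighborhood on which $f_\theta$ is affine. The condition $x\in B_\theta$ is semialgebraic in $(\theta,x)$, and each $B_\theta$ lies in finitely many hyperplanes. Therefore
\[
\{(\theta,x_1,\dots,x_k):x_1,\dots,x_k\in B_\theta\}
\]
has dimension at most $W_n+k(d-1)<kd$. The closure of its projection to $\R^{kd}$ is thus nowhere dense, and so is the union $E$ of these closures over all architectures.

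It follows that there is a point of $G_1\times\dots\times G_M$ none of whose subtuples of length $k$ lies in $E$. Since $E$ is closed, the same holds for all points in a product of small cubes $Q_j\subset G_j$. Each $B_\theta$ then meets at most $k-1$ of these cubes. On the others $f_\theta$ is locally affine, and hence affine.
\end{proof}

To obtain one distribution for infinitely many sample sizes, we nest such families of cubes. The \emph{corners} of a cube $z+[-r,r]^d$ are the $2^d$ open sets $z+\{x:r/2<s_ix_i<r\text{ for all }i\}$, where $s\in\{\pm1\}^d$. A \emph{nested construction} starts with $\cQ_0:=\{X\}$ and proceeds as follows. Given $\cQ_{k-1}$, let $O_1,\dots,O_H$ be all corners of its cubes. Choose a sample size $n_k$ larger than the previous ones, a multiple $M_k$ of $H$, and disjoint non-empty open sets $G_1,\dots,G_{M_k}$, of which $M_k/H$ lie in each $O_h$. Let $\cQ_k$ be the family of cubes given by Lemma \ref{lem:generic} for $\cF_{n_k}$.

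\begin{lemma}\label{lem:cantor}
For every nested construction there is a non-atomic distribution $P_X$ with $P_X(Q)=1/M_k$ for all $k\ge1$ and $Q\in\cQ_k$, such that all $f\in\cF_{n_k}$ satisfy
\begin{equation}\label{eq:cantor}
\sum_{Q\in\cQ_k:\ f\text{ affine on }Q}a_Q^2\le2^{d+2}M_k\|\widehat f\|_2^2,\qquad\text{where }a_Q:=\max_Q|\widehat f|.
\end{equation}
Moreover, if $n_k$ samples are drawn, the number $\Gamma$ of pairs of samples that share a cube of $\cQ_k$ has mean and variance at most $n_k^2/(2M_k)$.
\end{lemma}

\begin{proof}
Starting from $X$, pass repeatedly to a uniformly chosen cube of the next generation inside the current one. The diameters tend to zero, and we let $P_X$ be the law of the limit point. Each $Q\in\cQ_k$ has mass $1/M_k\to0$, and each of its corners has mass $2^{-d}/M_k$.

If $f$ is affine on $Q$, then $|f|$ attains its maximum over $Q$ at a vertex, and it is at least half of this maximum on the adjacent corner. So $|\widehat f|\ge a_Q/2$ on that corner, which gives \eqref{eq:cantor}. Finally, $\Gamma$ is a sum of $\binom{n_k}2$ pairwise independent indicators with mean $1/M_k$.
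\end{proof}

When $W_n=o(n)$, we must place order $n$ points, evenly distributed over prescribed open sets, on which the networks can fit noise. The next two lemmas do so. They are localized variants of known superlinear lower bounds on the VC dimension \cite{Sak93,Maa94,BMM98,BHLM19}.

\begin{lemma}\label{lem:lines}
For every large integer $T$ there is a set $Z_T\subset\R^2$ with $\frac1{40}T\ln T\le|Z_T|\le3T\ln T$ and the following property. For each $S\subset Z_T$ there are $T$ non-vertical lines, not necessarily distinct, such that the number $w(z)$ of these lines through $z$ satisfies
\[
\{z\in Z_T:w(z)>0\}=S\qquad\text{and}\qquad\sum_{z\in Z_T}w(z)^2\le134|Z_T|.
\]
\end{lemma}

\begin{proof}
Let $K:=\lfloor\frac12\log_2T\rfloor$, and let $T$ be so large that $K\ge8$ and $K2^K\le T$. Each of the $2T2^K$ lines $y=a+bx$ with $a\in\{1,\dots,2T\}$ and $b\in\{1,\dots,2^K\}$ contains exactly $K$ points of the grid $G:=\{1,\dots,K\}\times\{1,\dots,3T\}$. Draw $T$ of these lines independently and uniformly, and call $\{z\in G:w(z)>0\}$ the support of the draw.

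A random line passes through a given grid point with probability at most $1/(2T)$. Hence $\E\sum_Gw^2\le TK+T^2K/(2T)\le2TK$. Next, suppose that a line was not drawn, but all its grid points belong to the support. Then these points lie on $K$ different drawn lines. For a fixed line this has probability at most $T^K(2T)^{-K}=2^{-K}$, so the expected number of such lines is at most $2T$.

By Markov's inequality, at least half of all draws satisfy $\sum_Gw^2\le8TK$ and have at most $9T$ lines whose grid points all belong to the support. The support of such a draw arises from at most $(9T)^T$ draws. So these draws produce at least
\[
\tfrac12\bigl(2^{K+1}/9\bigr)^T\ge2^{(K-4)T}\ge2^{|G|/6}
\]
different supports. By the Sauer--Shelah lemma, a family of subsets of $G$ of VC dimension at most $|G|/50$ has at most $(50e)^{|G|/50}<2^{|G|/6}$ members. Thus these supports shatter a set $Z_T\subset G$ with $|Z_T|\ge3KT/50$, and all assertions follow.
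\end{proof}

\begin{lemma}\label{lem:shatter}
Let $n$ range over an infinite set on which $V_n\ge cn$ and $W_n/n\to0$. Then there is a $c_1\in(0,1)$ with the following property. For all disjoint non-empty open sets $O_1,\dots,O_H\subset X$ and all sufficiently large $n$, there is a set $Z\subset\bigcup_hO_h$ with equally many points in each $O_h$ and $c_1n\le|Z|\le n/c_1$, such that for every $S\subset Z$ some $f_S\in\cF_n$ satisfies
\[
f_S=0\text{ on }Z\setminus S,\qquad f_S\ge1\text{ on }S,\qquad\sum_{z\in Z}f_S(z)^2\le n/c_1 .
\]
\end{lemma}

\begin{proof}
The case $d=1$, $L\le2$ cannot occur, since then $V_n=W_n$. We distinguish four remaining cases. In each of them $\sum_Zf_S^2\le134|Z|$, and $|Z|/n$ is eventually between positive constants that do not depend on $H$ or on the sets $O_h$. We use the following observation. Given $T$ disjoint compact intervals, there are $2T$ neurons in the variable $x_1$ which, together with the constants, represent any choice of affine functions on these intervals.

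In the first two cases $T$ is a multiple of $H$, and $Z$ consists of $T$ blocks, with $T/H$ of them in each $O_h$. A block consists of $K$ equidistant points on a short segment parallel to the first axis, and the segments have disjoint projections to this axis. The set $S$ assigns a word in $\{0,1\}^K$ to each block.

\emph{Case 1: $3\le L<\infty$.} Here $W_n\ge cn/\ln n$ for large $n$. Take $K:=\lfloor\frac12\log_2n\rfloor$ and $T\sim cn/((2d+5)\ln n)$. Concatenate all $2^K$ words into one string. The first layer maps each block affinely to the positions of its word in this string. A single neuron passes this positive number on, and a third layer of width $K2^K$ returns the letter at that position by piecewise linear interpolation. This gives $f_S=\mathbf 1_S$ on $Z$ with $(2d+4)T+3K2^K+2\le W_n$ parameters.

\emph{Case 2: $L=\infty$.} Here $W_n\ge\sqrt{cn}$, and we use bit extraction \cite{BMM98} with $K=T$. The first two layers, of widths $2T$ and $3$, map the $k$-th point of a block with word $(b_j)$ to $(a,k,s):=(\sum_jb_j2^{-j},k,0)$. For $j=1,\dots,K$, two further layers of bounded width compute
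\[
b:=\sigma\bigl(2^K(a-\tfrac12)+1\bigr)-\sigma\bigl(2^K(a-\tfrac12)\bigr),\qquad(a,k,s)\leftarrow\bigl(2a-b,\ k,\ s+\sigma(b-|k-j|)\bigr).
\]
Since $a$ remains a multiple of $2^{-K}$ in $[0,1)$, we have $b=b_j$ in step $j$, and finally $s=b_k$. The network has $O(T)$ parameters, so $T\sim c'\sqrt n$ is admissible for some $c'=c'(c,d)>0$.

\emph{Case 3: $d\ge2$, and either type (A) with $L\le2$ or type (B) with $p_n\ln p_n\ge cn/2$.} Since $\cA_p\subset\cA_{p,1}$, there is a $c'=c'(c,d)>0$ such that $\cF_n\supset\cA_p$ for some $p\ge c'n/\ln n$. Let $T:=\lfloor c'n/(3H\ln n)\rfloor$, so that $HT\ln T\sim c'n/3$. Choose points $o_h\in O_h$ with distinct second coordinates, and let $Z$ be the union of the images of $Z_T$ under the maps
\[
(x,y)\mapsto o_h+(\e x,\e^2y,0,\dots,0).
\]
A line $y=a+bx$ corresponds to the hyperplane $x_2=\ell(x_1):=o_{h,2}+\e^2a+\e b(x_1-o_{h,1})$. Only finitely many lines occur in Lemma \ref{lem:lines}. For small $\e$, the $h$-th copy therefore lies in $O_h$, and its hyperplanes miss all other copies. For large $\lambda$, the function $\chi(\lambda(x_2-\ell(x_1)))$ agrees on $Z$ with the indicator of the hyperplane. Summing over the $HT$ hyperplanes belonging to $S$ gives $f_S\in\cA_{3HT}\subset\cF_n$.

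\emph{Case 4: $d\ge2$ and type (B) with $p_nq_n\ln q_n\ge cn/2$.} Let $T$ be the largest integer with $p_nT\ln T\le cn/8$. Since $p_n=o(n)$, we have $T\to\infty$ and $p_nT\ln T\sim cn/8$. Since $T\ln T\le\frac14q_n\ln q_n$, we also have $3T\le q_n$ for large $n$. Let $p'\sim p_n/3$ be a multiple of $H$. Let $Z$ consist of $p'$ small copies of $Z_T$ as above, with $p'/H$ in each $O_h$, whose projections to the first axis lie in disjoint intervals. For $j\le T$, let $\phi_j(x_1)$ agree on the interval of each copy with the $j$-th line chosen for that copy. A first layer of width $2p'+1\le p_n$ represents all $\phi_j$ as well as $x_2=\sigma(x_2+1)-1$. For large $\lambda$, the function $f_S(x):=\sum_{j\le T}\chi(\lambda(x_2-\phi_j(x_1)))$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

We restrict $n$ to an infinite set on which $V_n\ge cn$ and $W_n/n\to\gamma\in[0,\kappa_L)$. For $\delta\in(0,1)$ let $\nu_\delta$ be the distribution on $Y$ with mass $1/(1+\delta)$ at $\delta$ and mass $\delta/(1+\delta)$ at $-1$. It has mean zero. Labels drawn from $\nu_\delta$ are cheap to interpolate, because most of them coincide. A predictor close to $f^*=0$, however, needs a separate spike for almost every one of them.

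\subsubsection{Linear size and at most two hidden layers}

Let $\gamma>0$ and $L\le2$. Choose $\delta>0$ with $2\delta\kappa_L<\gamma<(1-10\delta)\kappa_L$. Let $x=(t,0,\dots,0)$ with $t$ uniform on $[-1,1]$. Given $t$, let $y\sim\nu_\delta$ if $t<0$, and $-y\sim\nu_\delta$ if $t\ge0$. Call a sample \emph{small} if $|y_i|=\delta$. With high probability all but $2\delta n\le k_n$ samples are small, and each half of the segment contains at least $(\frac12-\delta)n$ small samples. A steep ramp in $\cA_2$ fits all small samples, so $\inf_{\cF_n}\RD=0$ by Lemma \ref{lem:cap}.

Call a sample \emph{isolated} if $t_i$ has distance at least $2\delta/n$ from all other $t_j$ and from $-1,0,1$. The number of pairs at a smaller distance has mean at most $\delta n$ and variance $O(n)$, and the expected number of samples that close to $-1$, $0$, or $1$ is bounded. Hence, with high probability, at most $3\delta n$ samples are not isolated.

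Assume that these events hold, put $\eta:=\delta^4/388$, and suppose that some $f\in\cF_n$ has $\RD(f)\le\eta$ and $\|\widehat f\|_2^2<\eta$. Write $\phi(t):=f(t,0,\dots,0)$ and $\ell:=\delta/(3n)$. Call a small isolated sample \emph{good} if $|\phi(t_i)-y_i|\le\delta/2$ and there are points
\[
s_1\in(t_i-3\ell,t_i-2\ell),\quad s_2\in(t_i-\ell,t_i),\quad s_3\in(t_i,t_i+\ell),\quad s_4\in(t_i+2\ell,t_i+3\ell)
\]
with $|\phi(s_j)|\le\delta/8$. A violation of the first condition contributes at least $\delta^2/(4n)$ to $\RD(f)$. A violation of the second contributes at least $\delta^3/(384n)$ to $\|\widehat f\|_2^2$, and the intervals $(t_i-3\ell,t_i+3\ell)$ are disjoint. So at most $388\eta n/\delta^3=\delta n$ small isolated samples fail to be good. Each half therefore contains at least $\beta n$ good samples, where $\beta:=\frac12-5\delta$.

Call a knot of $\phi$ convex or concave according to whether the slope increases or decreases there. Consider a good sample with $t_i<0$. The difference quotient of $\phi$ is at most $\delta/(4\ell)$ over $[s_1,s_2]$, and at least $3\delta/(8\ell)$ over $[s_2,t_i]$. Thus $(s_1,t_i)$ contains a convex knot. By symmetry so does $(t_i,s_4)$, and $(s_2,s_3)$ contains a concave knot. For $t_i>0$ the two types are exchanged. Hence $\phi$ has at least $6\beta n$ knots, among them at least $2\beta n$ convex knots in $(-1,0)$ and at least $2\beta n$ concave knots in $(0,1)$.

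If $f\in\cA_p$, then $p\ge6\beta n$, and so $W_n\ge(d+2)p\ge2\beta\kappa_1n\ge2\beta\kappa_Ln$.

If $f\in\cA_{p,q}$, write $\phi=a_0+\sum_{j\le q}a_j\sigma(u_j)$, where the $u_j$ are piecewise affine with at most $p$ knots altogether. Let $p_-$ of these knots lie in $(-1,0)$ and $p_+$ in $(0,1)$. Let $q_+$ and $q_-$ be the numbers of positive and negative coefficients among $a_1,\dots,a_q$. On an interval where all $u_j$ are affine, each $\sigma(u_j)$ has at most one knot, and this knot is convex. So $\phi$ has at most $(p_-+1)(q_++1)$ convex knots in $(-1,0)$, and at most $(p_++1)(q_-+1)$ concave knots in $(0,1)$. Multiplying these bounds gives
\[
(2\beta n)^2\le(p_-+1)(p_++1)(q_++1)(q_-+1)\le\Bigl(\frac{p+2}2\Bigr)^2\Bigl(\frac{q+2}2\Bigr)^2 .
\]
The architecture has $(d+1)p+(p+1)q+q+1\ge(p+2)(q+2)-3$ parameters. Hence $W_n+3\ge8\beta n=2\beta\kappa_2n$.

Since $2\beta\kappa_L>\gamma$, both cases are impossible for large $n$.\qed

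\subsubsection{Linear size and at least three hidden layers}

Let $\gamma>0$ and $L\ge3$. Choose $\delta>0$ with $2\delta<\gamma<1-3\delta$. Carry out a nested construction with $n_k/\delta\le M_k\le2n_k/\delta$, let $P_X$ be the resulting distribution, and let $y\sim\nu_\delta$ be independent of $x$. Let $n=n_k$. With high probability the constant $\delta$ fits all but $2\delta n$ samples, so that $\inf_{\cF_n}\RD=0$ by Lemma \ref{lem:cap}. By Lemma \ref{lem:cantor} and Chebyshev's inequality, we also have $\Gamma\le\delta n$ with high probability. Then at least $(1-\delta)n$ cubes of $\cQ_k$ contain a sample.

Put $\eta:=2^{-d-5}\delta^4$, and let $f\in\cF_n$ satisfy $\RD(f)\le\eta$. Since $|y_i|\ge\delta$, at most $4\eta n/\delta^2\le\delta n$ samples have $|f(x_i)|<\delta/2$. Thus at least $(1-2\delta)n$ cubes satisfy $a_Q\ge\delta/2$. For large $n$, the network $f$ is affine on at least $(1-2\delta)n-W_n\ge\delta n$ of them. Now \eqref{eq:cantor} gives $\delta^3n/4\le2^{d+3}\delta^{-1}n\|\widehat f\|_2^2$, that is, $\|\widehat f\|_2^2\ge\eta$.\qed

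\subsubsection{Sublinear size}

Let $\gamma=0$, take $c_1$ from Lemma \ref{lem:shatter}, and put $b:=e^{-2/c_1}/6$. Carry out a nested construction as follows. In step $k$, choose $n_k$ so large that Lemma \ref{lem:shatter} provides a set $Z$ for the current corners. Choose disjoint open neighborhoods $G_z$ of the points $z\in Z$ inside these corners, so small that $|f_S-f_S(z)|\le b$ on $G_z$ for all $S\subset Z$. Let $P_X$ be the resulting distribution, and let $y$ be uniform on $\{-1,1\}$ and independent of $x$.

Let $n=n_k$ and $M=M_k=|Z|$. Let $S$ be the set of those $z$ whose cube contains exactly one sample, with label $1$. Then
\[
\E|S|=\frac n2\Bigl(1-\frac1M\Bigr)^{n-1}\ge\frac n2e^{-2n/M}\ge3bn .
\]
Changing one sample changes $|S|$ by at most $2$. By McDiarmid's inequality and Lemma \ref{lem:cantor}, we thus have $|S|\ge2bn$ and $\Gamma\le n/c_1$ with high probability. On this event,
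\[
\frac1n\sum_iy_if_S(x_i)\ge\frac{|S|}n-b\ge b,\qquad\frac1n\sum_if_S(x_i)^2\le\frac2{c_1}+2b^2\le\frac4{c_1}.
\]
The class $\cF_n$ is closed under scalar multiples. With $\omega:=c_1b^2/8$ we obtain
\[
\inf_{\cF_n}\RD\le\RD\Bigl(\frac{c_1b}4f_S\Bigr)\le1-2\omega .
\]
Let $f\in\cF_n$ be within $\omega$ of this infimum, and let $N_Q$ be the number of samples in $Q\in\cQ_k$. Then
\[
1-\omega\ge\RD(\widehat f)\ge1-\frac2n\sum_i|\widehat f(x_i)|\ge1-\frac2n\sum_QN_Qa_Q .
\]
Since $\sum_QN_Q^2=n+2\Gamma\le3n/c_1$, the Cauchy--Schwarz inequality yields $\sum_Qa_Q^2\ge c_1\omega^2n/12$. The cubes on which $f$ is not affine contribute at most $W_n=o(n)$ to this sum. For large $n$, inequality \eqref{eq:cantor} and $M\le n/c_1$ therefore give
\[
\|\widehat f\|_2^2\ge\eta:=2^{-d-2}c_1^2\omega^2/24 .
\]
As $\eta\le\omega$, the proof of Theorem \ref{thm:neg} is complete.\qed

\section{Proof of the classification}\label{app:main}

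\begin{lemma}\label{lem:pdim}
There is a constant $C=C_{d,L}$ such that, for large $n$, each architecture in $\cF_n$ has pseudo-dimension at most $CV_n$.
\end{lemma}

\begin{proof}
By \cite{BHLM19}, a ReLU architecture with $W$ parameters and $L$ hidden layers has pseudo-dimension $O(LW\ln W)$, and also $O(W^2)$. Two cases remain.

If $d=1$ and $L\le2$, every network has at most $W_n$ knots. Suppose that $3(W_n+1)$ points are pseudo-shattered, and divide them into consecutive triples. On each triple some pattern is not realized by any affine function. Combining these patterns forces $W_n+1$ knots, a contradiction.

Finally, consider $\cA_{p,q}$ with pseudo-dimension $M$. Connect one additional input, the threshold, to the output unit. Let $(k_1,k_2,k_3):=(p,q,1)$, and let $w_i$ be the number of parameters in the first $i$ layers, so that $w_1=(d+1)p$ and $pq\le w_2\le w_3\le Cpq$. The main upper bound of \cite{BHLM19} states that the number of sign patterns on $M\ge w_1+w_2+w_3$ points is at most $\prod_{i=1}^32(2eMik_i/w_i)^{w_i}$. So either $M\le3w_3$, or $u:=M/p\ge1$ satisfies
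\[
M\ln2\le\ln8+(d+1)p\ln(epu)+2w_3\ln(6eu).
\]
This gives $u\le C'(\ln p+q\ln(6eu))$, and hence $u\le C''(\ln p+q\ln q)$ for $q\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Small classes.} Let $n$ range over an infinite set on which $V_n/n\to0$. We follow the classical argument. For a class of $Y$-valued functions of pseudo-dimension at most $V$, Theorems 17.1 and 18.4 of \cite{AB99} give
\[
P^n\bigl(\sup|\RD-\RP|>\e\bigr)\le C_\e^{V+1}e^{-c_\e n}
\]
with positive constants depending only on $\e$. Clipping does not increase the pseudo-dimension, $\cF_n$ is a union of at most $2^{W_n}$ architectures, and $W_n=O(V_n)$. By Lemma \ref{lem:pdim}, $\sup_{f\in\cF_n}|\RD(\widehat f)-\RP(\widehat f)|\to0$ in probability. Every fixed network $f_0$ with one hidden layer eventually belongs to $\cF_n$, so an approximate ERM satisfies $\RD(\widehat f_D)\le\RD(f_0)+\delta_n$. It follows that $\RP(\widehat f_D)\le\RP(f_0)+o(1)$ in probability. Such $f_0$ are dense in $L_2(P_X)$. Hence every approximate ERM is universally consistent along this set.

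\emph{Large classes.} Let $n$ range over an infinite set on which $\liminf W_n/n\ge\kappa_L$. Take $k_n$ and $N_n$ from Lemma \ref{lem:cap}, and put $n':=\min\{n,k_n\}$, so that $n'/n\to1$. Apply the construction of Example \ref{ex:good} to the first $n'$ samples, with $N=N_n$ and the architecture of Lemma \ref{lem:cap}. This gives networks $g^\pm\in\cF_n$ that are bounded by $5$ and interpolate these samples. Therefore
\[
\RD(g^\pm)\le\RD(f)+36(1-n'/n)\qquad\text{for all }f:X\to\R,
\]
and both are approximate ERMs. By the proof of Theorem \ref{thm:cons}, they converge to $f^*$ and $f^\dagger$, respectively. In particular $g^+$ is universally consistent. On the other hand, $g^-$ is not, as uniform $P_X$ and $y=1$ show.

\emph{(i)} Sufficiency was shown in the first step. If $V_n/n\not\to0$, choose a subsequence on which $V_n\ge cn$ and $W_n/n$ has a limit in $[0,\infty]$. If the limit is less than $\kappa_L$, apply Theorem \ref{thm:neg}. Otherwise, use $g^-$ along the subsequence and any approximate ERM for the other $n$.

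\emph{(ii)} If \eqref{eq:cond} fails, Theorem \ref{thm:neg} applies. If it holds, let $J:=\{n:V_n/n\le\kappa_L-W_n/n\}$. Then $V_n/n\to0$ along $J$, and $\liminf W_n/n\ge\kappa_L$ along its complement, whenever these sets are infinite. Use any approximate ERM on $J$ and $g^+$ on the complement.

\emph{(iii)} Here $n'=n$ for large $n$, so the networks of the second step interpolate $D$. For type (A), \eqref{eq:count} shows that eventually $\cF_n\supset\cA_n^{(\min\{L,3\})}$, so we can take the networks of Example \ref{ex:good} themselves.
\end{proof}

\section{An adaptive estimator with one hidden layer}\label{app:base}

\subsection{An Oracle Inequality for Countable Classes}

The following bound is of the type introduced in \cite{Bar91}.

\begin{lemma}\label{lem:oracle}
Let $(h_i)$ be countably many measurable functions with $\|h_i\|_\infty\le2$, and let $\sum_ie^{-c_i}\le1$. Let $\hat\imath$ be the first minimizer of $\RD(h_i)+34c_i/n$. Then, for $\tau>0$ and with probability at least $1-2e^{-\tau}$,
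\[
\|h_{\hat\imath}-f^*\|_2^2\le\inf_i\Bigl(3\|h_i-f^*\|_2^2+\frac{136(c_i+\tau)}n\Bigr).
\]
\end{lemma}

\begin{proof}
A minimizer exists because only finitely many $c_i$ lie below any given bound. Put $\xi_i:=(y-h_i(x))^2-(y-f^*(x))^2$ and $\mu_i:=\E\xi_i=\|h_i-f^*\|_2^2$. Then $|\xi_i-\mu_i|\le13$ and $\E\xi_i^2\le25\mu_i$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-\tau}$ all empirical means $\bar\xi_i$ satisfy
\[
|\bar\xi_i-\mu_i|\le\sqrt{\frac{50\mu_i(c_i+\tau)}n}+\frac{26(c_i+\tau)}{3n}\le\frac{\mu_i}2+\frac{34(c_i+\tau)}n .
\]
On this event we have, for every $i$,
\[
\frac{\mu_{\hat\imath}}2\le\bar\xi_{\hat\imath}+\frac{34(c_{\hat\imath}+\tau)}n\le\bar\xi_i+\frac{34(c_i+\tau)}n\le\frac{3\mu_i}2+\frac{68(c_i+\tau)}n .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:base}}

Distances are taken in the supremum norm on $X$, and constants $C,C'$ depend only on $d,\alpha,R$. Let $\Pi_j$ be the space of polynomials of degree less than $2^j$ in each variable, which has dimension $2^{jd}$. We use two known bounds for $f\in\cH_R^\alpha$:
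\begin{equation}\label{eq:approx}
\dist(f,\Pi_j)\le C2^{-j\alpha},\qquad\dist(f,\cA_N)\le CN^{-\min\{\alpha/d,\,1/2\}} .
\end{equation}
The first is Jackson's theorem \cite[Section 5.3]{Tim63}. For the second, \cite[Corollary 2.4]{YZ} gives the uniform error $O(N^{-\beta/d})$ on the unit ball for H\"older smoothness $\beta<(d+3)/2$. We apply it after rescaling, with $\beta:=\min\{\alpha,d/2\}$.

For integers $j,a,b\ge0$, fix a $2^{-a}$-net $\mathcal C(j,a,b)$ in the centered ball of radius $2^{b-a}$ of $\Pi_j$. By the usual volume bound, we can choose it with at most $(1+2^{b+1})^{2^{jd}}\le\exp((b+2)2^{jd})$ elements. An index $i$ consists of an integer $J\ge0$ and triples $(a_j,b_j,g_j)$, $0\le j\le J$, with $g_j\in\mathcal C(j,a_j,b_j)$. Put
\[
G_i:=\sum_{j=0}^Jg_j,\qquad c_i:=\sum_{j=0}^J\bigl((b_j+2)2^{jd}+a_j+b_j+2\bigr).
\]
Since $\sum_{a,b\ge0}e^{-a-b-2}<1/2$, we have $\sum_ie^{-c_i}\le\sum_{J\ge0}2^{-J-1}=1$. Choose $h_i\in\cA_N$ with $\|h_i-G_i\|_\infty\le\dist(G_i,\cA_N)+1/n$, and replace $h_i$ by $0$ if $\|h_i\|_\infty>2$. This replacement decreases the distance to any $f:X\to Y$. Hence all such $f$ satisfy
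\begin{equation}\label{eq:proj}
\|h_i-f\|_\infty\le2\|G_i-f\|_\infty+\dist(f,\cA_N)+1/n .
\end{equation}
Let $h_{D,N}:=h_{\hat\imath}$ be the function selected in Lemma \ref{lem:oracle}.

To prove consistency, fix $\e>0$ and a continuous $f:X\to Y$ with $\|f-f^*\|_2\le\e$. The $G_i$ approximate every polynomial, so $\|G_i-f\|_\infty\le\e$ for some $i$ that does not depend on $n$ or $N$. Moreover, $\dist(f,\cA_N)\to0$. By \eqref{eq:proj} and Lemma \ref{lem:oracle} with $\tau=\sqrt n$, we obtain $\|h_{D,N}-f^*\|_2^2\le27\e^2+o(1)$ with probability tending to one.

To prove the rate, let $f^*\in\cH^\alpha_R$, and let $f_j\in\Pi_j$ be best approximations of $f^*$, with $f_{-1}:=0$. By \eqref{eq:approx}, $\|f_j-f_{j-1}\|_\infty\le2^{C'-j\alpha}$ for some $C'\ge0$. Choose $J$ with $2^J\le n^{1/(2\alpha+d)}<2^{J+1}$, and put
\[
a_j:=\lceil\alpha J\rceil+J-j,\qquad b_j:=\lceil(\alpha+1)(J-j)+C'+1\rceil .
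\]
Then $b_j-a_j\ge C'-j\alpha$, so some $g_j\in\mathcal C(j,a_j,b_j)$ is within $2^{-a_j}$ of $f_j-f_{j-1}$. The resulting index $i$ satisfies
\[
\|G_i-f^*\|_\infty\le C2^{-J\alpha},\qquad c_i\le C\sum_{j=0}^J(J-j+1)2^{jd}+C(J+1)^2\le C2^{Jd},
\]
where $C$ may increase from step to step. Both $2^{-2J\alpha}$ and $2^{Jd}/n$ are at most $Cn^{-2\alpha/(2\alpha+d)}$. The assertion now follows from \eqref{eq:approx}, \eqref{eq:proj}, and Lemma \ref{lem:oracle}.\qed

\end{document}
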